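\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Attracting saddle points of the constant-step alternating algorithm for non-convex multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\begin{abstract}
Alternating algorithms take gradient steps on one objective at a time, and the numbers of steps play the role of the weights in a weighted sum. They are known to share the first-order guarantees of gradient descent on that sum. We show that, in general, they do not share its avoidance of saddle points. We consider exact gradients, a constant step size $\alpha$, and a fixed order of $n$ steps. For every order except the strict alternation of two objectives, and however small $\alpha$ is, there is a smooth problem of large dimension on which the algorithm converges, from an open set of starting points, to a dominated saddle point. At that point all objectives have curvature almost $-L$ in a common direction, where $L$ is the Lipschitz constant of the gradients. For quadratic objectives, such examples exist for all small $\alpha$ exactly when the reversed order is not a cyclic shift of the order, and convergence is then global. For three quadratics treated in equal blocks in large dimension $d$, with $n\alpha L\le 1$, the worst negative curvature of the weighted sum at an attracting point is of order $L\min\{1,n\alpha L\log d\}$.
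\end{abstract}
}

\section{Introduction}

When several objectives compete, it may be easier to improve each of them separately than to work with a combination of them. In this paper, we study what is lost by doing so for the unconstrained problem
\begin{equation*}
\min~F(x)=(f^1(x),\ldots,f^q(x))^\top,\quad x\in\R^d,
\end{equation*}
where $q\ge2$ and the functions are smooth but not necessarily convex. An alternating algorithm takes $n_i\ge 1$ gradient steps on $f^i$ at each iteration. With $n=n_1+\cdots+n_q$, its target is the weighted sum
\begin{equation*}
S(x)\;=\;\sum_{i=1}^q\frac{n_i}{n}f^i(x).
\end{equation*}

Without convexity, a stationary point of $S$ need not be locally Pareto optimal. Given $\gamma>0$, we call $x$ a \textit{$\gamma$-dominated saddle} if $\nabla S(x)=0$ and there is a unit vector $e$ such that
\begin{equation*}
\nabla f^i(x)^\top e=0\quad\text{and}\quad e^\top\nabla^2f^i(x)\,e\le-\gamma,\quad\forall i\in\{1,\ldots,q\}.
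\end{equation*}
A small move along $e$ then strictly decreases every objective. If the gradients are $L$-Lipschitz, gradient descent on $S$ with any constant step size below $1/L$ converges to such points only from a set of measure zero, in every dimension~\cite{Lee}. We ask for which orders of the steps an alternating algorithm has a comparable property.

\subsection{A brief review of alternating methods and saddle points}

Liu and Vicente~\cite{LV} analyzed the alternating algorithm for two convex objectives, taking all steps on the first one and then all steps on the second. They called it SA2GD, and obtained the rates of single-objective stochastic gradient descent. In their experiments, which use exact gradients and a constant step size, SA2GD behaves like the weighted-sum method on non-convex problems as well. They remarked that their rates do not depend on the order and that the approach could cover more objectives, and they asked for a guarantee in the non-convex case. Tran and Vicente~\cite{TV} gave a first-order one. For any number of objectives and any order, $T$ iterations with step size $1/\sqrt T$ yield a point where the expected value of $\|\nabla S\|^2$ is $\mathcal O(1/\sqrt T)$.

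Alternating algorithms are incremental gradient methods with repeated components. For incremental methods, following an order by its reversal is known to reduce the bias~\cite{RLP,SW}. A constant step size $\alpha$ can also make stochastic gradient descent converge to a local maximum~\cite{Ziyin}. The mechanism is scalar, and its deterministic form is the inequality $(1-\alpha L)(1+\alpha L)<1$. It only hides negative curvature of size $\mathcal O(\alpha L^2)$, which disappears with the step size.

Our examples rely on two ideas from matrix analysis. Kahan~\cite{Kahan73,Kahan75} showed that a non-Hermitian perturbation of norm $\delta$ can move the eigenvalues of a $d\times d$ Hermitian matrix by an amount of order $\delta\log d$, and not more. Johnson and Hillar~\cite{JH} studied words in two positive definite matrices, observing that a product of two palindromes has positive eigenvalues and that other words may not. We need to combine these effects, by making a prescribed word in nearly equal symmetric matrices reproduce Kahan's perturbation exactly.

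\subsection{Contribution of this paper}

All our results concern exact gradients, a constant step size $\alpha\le1/(2L)$, and an order that is the same at every iteration. We determine which orders have a second-order guarantee that is independent of the dimension.

For general smooth objectives, only the strict alternation $1212\cdots12$ of two objectives has one (Theorems~\ref{th:smooth} and~\ref{th:strict}). For any other order, any $\alpha$, and any $\gamma<L$, we construct a coercive problem with a locally attracting $\gamma$-dominated saddle. This covers SA2GD whenever $n\ge3$. The range of $\gamma$ is essentially the largest possible, since no curvature is below $-L$. Thus the guarantee of~\cite{TV} has no dimension-free second-order counterpart for limit points.

For quadratic objectives, the orders with a guarantee are those whose reversal is a cyclic shift of themselves (Corollary~\ref{cor:quad} and Theorem~\ref{th:rev}). For every other order, a $\gamma$-dominated saddle can attract all starting points.

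The examples depend on $\alpha$, and their dimension must grow as $\alpha$ decreases. Theorem~\ref{th:dim} gives a bound, valid for all orders, that is logarithmic in $d$, and shows that it is sharp for three objectives treated in equal blocks. To our knowledge, these classifications and the sharpness result are new.

\section{Alternating algorithms with a prescribed order}

An \textit{order} is a word $w=w_1\cdots w_n$ in the letters $1,\ldots,q$, in which the letter $i$ occurs $n_i\ge1$ times. The corresponding method is stated in Algorithm~\ref{alg}. For the \textit{block order} $1^{n_1}2^{n_2}$, it is SA2GD with exact gradients. We omit the final projection of SA2GD, which is inactive near a fixed point in the interior of the feasible region.

\begin{algorithm}[ht]
\caption{Alternating gradient algorithm with order $w$}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} A point $x_0$, an order $w$, and a step size $\alpha$.
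\For{$t=0,1,\ldots$}
\State Set $y_1=x_t$.
\State For $j=1,\ldots,n$, compute $y_{j+1}=y_j-\alpha\nabla f^{w_j}(y_j)$.
\State Set $x_{t+1}=y_{n+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The order $w$ is \textit{reversible} if $\tilde w=w_n\cdots w_1$ is a cyclic shift of $w$. The block order is reversible for two objectives, but $1^{n_1}\cdots q^{n_q}$ is not when $q\ge3$. An example with two objectives that is not reversible is $112122$. The order is \textit{strictly alternating} if it is $(12)^k$ or $(21)^k$ for some $k\ge1$.

For a tuple $A=(A_1,\ldots,A_q)$ of square matrices, we write $w(A)=A_{w_n}\cdots A_{w_1}$. Matrix norms are spectral norms, and $\rho$ denotes the spectral radius. The following is assumed throughout.

\begin{assumption}\label{ass:L}
\textbf{(Bounded curvature and small steps)} The objectives are twice continuously differentiable, $\|\nabla^2f^i(x)\|\le L$ for all $i$ and $x$, and $0<\alpha\le1/(2L)$.
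\end{assumption}

Let $\Psi$ be the map $x_t\mapsto x_{t+1}$ and let $\Psi'$ be its Jacobian. We call a fixed point $x$ \textit{stable} if $\rho(\Psi'(x))\le1$ and \textit{attracting} if $\rho(\Psi'(x))<1$. The iterates converge linearly to an attracting fixed point from all nearby starting points. Conversely, for a $C^1$ map with everywhere nonsingular Jacobian, such as $\Psi$, the starting points whose iterates converge to a fixed point that is not stable form a set of measure zero~\cite{Lee}. A bound on the curvature at stable fixed points therefore applies to the limit, when it exists, for almost every starting point.

\section{Stability analysis}

We begin with quadratic objectives, for which $\Psi'$ is a word in $q$ constant matrices. The construction is then transferred to general smooth objectives. Finally, we examine how large the dimension has to be.

\subsection{The quadratic case}

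If $f^i$ has constant Hessian $H_i$, then $\Psi'=w(I-\alpha H_1,\ldots,I-\alpha H_q)$. Our main result says that this product can have spectral radius below one even though all the $H_i$ are arbitrarily close to one strongly indefinite matrix.

\begin{theorem}\label{th:main}
(\textbf{Stabilization by an order that is not reversible}) Let $w$ not be reversible, and let $0<\alpha\le1/(2L)$ and $0<\gamma<L$. There is $L_0\in(0,L)$ with the following property. For every $\eta>0$, there exist a dimension $d$, a real diagonal matrix $H_0$, and real symmetric matrices $H_1,\ldots,H_q$, all of size $d$, such that
\begin{equation*}
\|H_0\|\le L_0,\qquad\lambda_{\min}(H_0)\le-\gamma,\qquad\max_i\|H_i-H_0\|\le\eta,
\end{equation*}
and $\rho\big(w(I-\alpha H_1,\ldots,I-\alpha H_q)\big)<1$.
\end{theorem}

\begin{proof}
We work with complex Hermitian matrices and return to real ones at the end. Part~I finds a small tuple whose leading eigenvalue can be moved in every complex direction. Part~II enlarges it and formulates an equation that forces the unstable eigenvalues into the unit disk. Part~III solves this equation, and Part~IV checks the rest of the spectrum.

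Choose $g$ with $1+\alpha\gamma<e^g<1+\alpha L$. Since $e^{-g}>1-\alpha L$, there is $\epsilon>0$ such that
\begin{equation}\label{eq:g}
e^{g-3\epsilon}\ge1+\alpha\gamma\quad\text{and}\quad e^{-g-2\epsilon}>1-\alpha L.
\end{equation}
Let $D=\diag(1,e^{-g},\ldots,e^{-g})$, of size $n$.

\vspace{2ex}
\noindent{\bf Part I: Moving the leading eigenvalue off the real line.}
For tuples $B$ of complex $n\times n$ matrices near $(D,\ldots,D)$, the matrices $w(B)$ and $\tilde w(B)$ have simple dominant eigenvalues $\omega(B)$ and $\tilde\omega(B)$ near $1$, which are holomorphic in $B$. If the $B_i$ are Hermitian, then $\tilde w(B)=w(B)^*$, and so $\tilde\omega(B)=\overline{\omega(B)}$.

We claim that every ball of Hermitian tuples around $(D,\ldots,D)$ contains a point where $\arg\omega$ has a nonzero derivative in a Hermitian direction. Otherwise $\omega$ is real on such a ball, and $\omega=\tilde\omega$ there. A real basis of the Hermitian tuples is a complex basis of all tuples, so the identity $\omega=\tilde\omega$ extends to a complex neighborhood. That neighborhood contains a nonempty open set of real tuples with positive entries, on which the identity reads
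\begin{equation}\label{eq:perron}
\rho(w(B))=\rho(\tilde w(B)).
\end{equation}
By Perron's theorem, both sides are simple eigenvalues, and hence real analytic, on the connected set of all tuples with positive entries. Thus~\eqref{eq:perron} holds on this set and, by continuity, for all tuples with nonnegative entries.

Now let $e_1,\ldots,e_n$ be the coordinate vectors, with indices modulo $n$. Define $B_ie_j=e_{j+1}$ if $w_j=i$, and $B_ie_j=0$ otherwise. Then $w(B)e_1=e_1$, whereas a word of length $n$ in these matrices vanishes unless it is a cyclic shift of $w$. Hence $\tilde w(B)=0$, which contradicts~\eqref{eq:perron} and proves the claim.

Fix a Hermitian tuple $B$ given by the claim, and write $W=w(B)$ and $\omega=\omega(B)$. Let $Wu=\omega u$ and $v^*W=\omega v^*$, with $\|u\|=1$ and $v^*u=1$. We take $B$ so close to $(D,\ldots,D)$ that
\begin{equation}\label{eq:close}
e^g\max_i\|B_i-D\|\le\frac{\alpha\eta}{2},\qquad|\omega|<e^{n\epsilon},\qquad\|(I-uu^*)W\|\le e^{-n(g-\epsilon)},
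\end{equation}
and that every other eigenvalue $\omega'$ of $W$ satisfies
\begin{equation}\label{eq:gap}
|\omega'|<|\omega|\,e^{-n(g-\epsilon)}.
\end{equation}
The derivative of $\omega$ at $B$ is the complex linear functional
\begin{equation*}
\ell(E)=\sum_{m=1}^nv^*W_m(E)u,\quad\text{where}\quad W_m(E)=B_{w_n}\cdots B_{w_{m+1}}E_{w_m}B_{w_{m-1}}\cdots B_{w_1}.
\end{equation*}
We have $\ell(B)/\omega=n$, and by the claim $\ell/\omega$ takes a non-real value at some Hermitian tuple. Therefore $\ell$ maps the Hermitian tuples onto $\C$. Take Hermitian tuples $E'$ and $E''$ with $\ell(E')=1/2$ and $\ell(E'')=-\iu/2$. Then $E=E'+\iu E''$ and its tuple of adjoints $E^*$ satisfy
\begin{equation}\label{eq:E}
\ell(E)=1\quad\text{and}\quad\ell(E^*)=0.
\end{equation}

\vspace{1ex}
\noindent{\bf Part II: An equation for an invariant subspace.}
The objects above now remain fixed while a second size $N$ tends to infinity. Constants denoted by $C$ do not depend on $N$. Let $Z_N=X_N+J_N$ and $\mu_N$ be as in Proposition~\ref{prop:kahan}, and set
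\begin{equation*}
\theta=\frac{g-2\epsilon}{\mu_N},\qquad R=-\epsilon I+\theta X_N,\qquad\Lambda=\omega\,e^{n(R+\theta J_N)}.
\end{equation*}
Since $\theta\to0$, for large $N$ the eigenvalues of $R$ lie in $[-2\epsilon,g-3\epsilon]$, and the largest equals $g-3\epsilon$. Since $R+\theta J_N=-\epsilon I+\theta Z_N$ and $Z_N$ is nilpotent, \eqref{eq:close} gives
\begin{equation}\label{eq:Lambda}
\rho(\Lambda)=|\omega|e^{-n\epsilon}<1.
\end{equation}
On the other hand, $\Delta=\Lambda-\omega e^{nR}$ satisfies $\|\Delta\|\le C\theta\to0$. After an orthogonal change of basis, we may assume that $R=\diag(r_1,\ldots,r_N)$.

For $K\in\C^{N\times N}$, consider the Hermitian matrices
\begin{equation*}
A_i(K)=(I\otimes e^{R/2})\,(B_i\otimes I+E_i\otimes K+E_i^*\otimes K^*)\,(I\otimes e^{R/2}).
\end{equation*}
Note that $w(A(0))=W\otimes e^{nR}$. Let $U_0=u\otimes I\in\C^{nN\times N}$. We look for small matrices $K$ and $V\in\C^{nN\times N}$ such that
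\begin{equation}\label{eq:inv}
w(A(K))\,(U_0+V)=(U_0+V)\,\Lambda.
\end{equation}
Multiply~\eqref{eq:inv} on the right by $e^{-nR}$ and expand. Since $w(A(0))U_0=\omega U_0e^{nR}$, we obtain
\begin{equation}\label{eq:expanded}
\mathcal L(K,V)=(U_0+V)\Delta e^{-nR}-\mathcal N(K,V),
\end{equation}
where $\mathcal L$ is real linear and $\mathcal N$ collects the products with at least two factors involving $K$, $K^*$, or $V$. The number of these products and the norms of their other factors are bounded independently of $N$. Thus $\mathcal N(0,0)=0$, and $\mathcal N$ is $Cs$-Lipschitz on the set $\|K\|+\|V\|\le s$ for each $s\le1$.

To describe $\mathcal L$, regard an $nN\times N$ matrix $V$ as an $N\times N$ array of vectors $V_{jk}\in\C^n$. Writing $\tau=r_j-r_k$, so that $|\tau|\le g-\epsilon$, we have
\begin{equation}\label{eq:lin}
\mathcal L(K,V)_{jk}=(e^{n\tau}W-\omega I)V_{jk}+b(\tau)K_{jk}+c(\tau)(K^*)_{jk},
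\end{equation}
where
\begin{equation*}
b(\tau)=\sum_{m=1}^ne^{(n-m+1/2)\tau}W_m(E)u,\qquad c(\tau)=\sum_{m=1}^ne^{(n-m+1/2)\tau}W_m(E^*)u.
\end{equation*}
By~\eqref{eq:E}, $v^*b(0)=1$ and $v^*c(0)=0$.

\vspace{2ex}
\noindent{\bf Part III: Solving the equation uniformly in the dimension.}
By~\eqref{eq:gap}, the matrix $e^{n\tau}W-\omega I$ is invertible for real $\tau$ with $0<|\tau|\le g-\epsilon$. At $\tau=0$, its inverse has a simple pole with residue $uv^*/(n\omega)$. Since $v^*(I-b(0)v^*)=0$ and $v^*c(0)=0$, this pole cancels in
\begin{equation*}
\phi_1(\tau)=(e^{n\tau}W-\omega I)^{-1}(I-b(\tau)v^*)\quad\text{and}\quad\phi_2(\tau)=(e^{n\tau}W-\omega I)^{-1}c(\tau).
\end{equation*}
Both functions therefore extend analytically to a neighborhood of $[-(g-\epsilon),g-\epsilon]$, and they do not depend on $N$. Given $Y\in\C^{nN\times N}$, define $\mathcal R(Y)=(K,V)$ by
\begin{equation*}
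K_{jk}=v^*Y_{jk},\qquad V_{jk}=\phi_1(r_j-r_k)Y_{jk}-\phi_2(r_j-r_k)(K^*)_{jk}.
\end{equation*}
Substitution in~\eqref{eq:lin} gives $\mathcal L(\mathcal R(Y))=Y$, where entries with $r_j=r_k$ are covered by continuity. Applying Proposition~\ref{prop:mult}(a) to each of the finitely many components of $\phi_1$ and $\phi_2$, we get $\|K\|+\|V\|\le C\|Y\|$.

Consider the map that sends $Y$ to the right-hand side of~\eqref{eq:expanded} evaluated at $(K,V)=\mathcal R(Y)$. Its value at zero has norm at most $e^{2n\epsilon}\|\Delta\|$. On the ball $\|Y\|\le2e^{2n\epsilon}\|\Delta\|$, its Lipschitz constant is at most $C\|\Delta\|$, which is below $1/2$ for large $N$. It is then a contraction of this ball into itself. Its fixed point gives a solution of~\eqref{eq:inv} with
\begin{equation}\label{eq:small}
\|K\|+\|V\|\le C\|\Delta\|\to0.
\end{equation}

\vspace{1ex}
\noindent{\bf Part IV: Bound on the spectral radius.}
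For large $N$, the matrix $U_0+V$ has full column rank. By~\eqref{eq:inv}, its range is invariant under $w(A(K))$, and the eigenvalues on this subspace are those of $\Lambda$. They have modulus below one by~\eqref{eq:Lambda}. If $\Pi$ is the orthogonal projector onto the subspace, the remaining eigenvalues have modulus at most $\|(I-\Pi)w(A(K))\|$. By~\eqref{eq:small} and~\eqref{eq:close}, this norm is
\begin{equation*}
\|((I-uu^*)W)\otimes e^{nR}\|+o(1)\;\le\;e^{-n(g-\epsilon)}e^{n(g-3\epsilon)}+o(1)\;<\;1.
\end{equation*}
Hence $\rho(w(A(K)))<1$ for large $N$.

Set $H_i=(I-A_i(K))/\alpha$ and $H_0=(I-D\otimes e^R)/\alpha$. By~\eqref{eq:close} and~\eqref{eq:small}, $\|H_i-H_0\|\le\eta$ for large $N$. The diagonal entries of $D\otimes e^R$ lie in $[e^{-g-2\epsilon},e^{g-3\epsilon}]$, which is contained in $(1-\alpha L,1+\alpha L)$, and the right endpoint is attained. Thus $\|H_0\|\le L_0$ for some $L_0<L$ that is independent of $\eta$, and~\eqref{eq:g} gives $\lambda_{\min}(H_0)\le-\gamma$. Finally, we identify $\C^{nN}$ with $\R^{2nN}$. This turns Hermitian matrices into real symmetric ones, keeps $H_0$ diagonal, and preserves products, norms, and spectral radii.
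\end{proof}

The hypothesis on the order was used only to obtain~\eqref{eq:E}. It allows a Hermitian change of the letters to act as an arbitrary complex change of the leading eigenvalue. The consequence for the algorithm is immediate.

\begin{corollary}\label{cor:quad}
(\textbf{Global convergence to a dominated saddle}) Let $w$ not be reversible, and let $0<\alpha\le1/(2L)$ and $0<\gamma<L$. In some dimension there are quadratic objectives satisfying Assumption~\ref{ass:L} for which Algorithm~\ref{alg} converges linearly to a $\gamma$-dominated saddle from every starting point.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $\gamma'\in(\gamma,L)$ and $\eta=\min\{L-L_0,\gamma'-\gamma\}$. Take $f^i(x)=\frac12x^\top H_ix$, and let $e$ be a unit eigenvector for $\lambda_{\min}(H_0)$. The saddle is the origin.
\end{proof}

We now show that reversibility is exactly what excludes such examples for small steps. We use two standard facts about positive definite matrices~\cite{Bhatia}. First, $\rho(QP)\le1$ if and only if $Q\preceq P^{-1}$, or equivalently $P\preceq Q^{-1}$. Second, the logarithm and the powers with exponent in $[0,1]$ preserve the order $\preceq$.

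Call an order \textit{balanced} if it is obtained from $12$ by a sequence of substitutions, each replacing either every $2$ by $12$ or every $1$ by $12$. These are the Christoffel words, which interleave the two objectives as evenly as possible.

\begin{theorem}\label{th:rev}
(\textbf{Second-order guarantee for reversible orders}) Let the objectives be quadratic, let Assumption~\ref{ass:L} hold, and suppose that $\rho(\Psi')\le1$.
\begin{enumerate}
\item[(a)] If $w$ is reversible, then $\lambda_{\min}(\nabla^2S)\ge-2n\alpha L^2$.
\item[(b)] If $q=2$ and $w$ is the block order or a balanced order, then $\lambda_{\min}(\nabla^2S)\ge-\alpha L^2$, whatever the value of $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A_i=I-\alpha H_i$, which is positive definite.

(a) We may assume $n\alpha L\le1/2$, as the bound is otherwise trivial. Write $w=w'w''$ with $\tilde w=w''w'$. Then $w'$ and $w''$ are palindromes, possibly empty, so $P=w'(A)$ and $Q=w''(A)$ are symmetric positive definite. From $\rho(QP)\le1$ we get $Q^{-1}-P\succeq0$. A product of $k\le n$ factors $A_i^{\pm1}$ differs from its first-order expansion in $\alpha$ by at most
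\begin{equation*}
(1-\alpha L)^{-k}-1-k\alpha L\;\le\;(1-k\alpha L)^{-1}-1-k\alpha L\;\le\;2(k\alpha L)^2.
\end{equation*}
Hence $\|Q^{-1}-P-n\alpha\nabla^2S\|\le2(n\alpha L)^2$, which proves the bound.

(b) We claim that
\begin{equation}\label{eq:LH}
A_2^{n_2/m}\preceq A_1^{-n_1/m}
\end{equation}
for some $m>0$. For the block order this holds with $m=1$. For balanced orders, we prove by induction that $\rho(w(A_1,A_2))\le1$ implies~\eqref{eq:LH} with $m=\min\{n_1,n_2\}$, and hence with every larger $m$, for all positive definite $A_1$ and $A_2$. This is clear for $w=12$. If every $2$ in $w$ is replaced by $12$, the new product is $w(A_1,A_2A_1)$, which is similar to $w(A_1,A_1^{1/2}A_2A_1^{1/2})$. If its spectral radius is at most one, the induction hypothesis with $m=n_2$ gives $A_1^{1/2}A_2A_1^{1/2}\preceq A_1^{-n_1/n_2}$. Thus $A_2\preceq A_1^{-(n_1+n_2)/n_2}$, which is the claim for the new word. For the other substitution, the product is similar to $w(A_2^{1/2}A_1A_2^{1/2},A_2)$, and $m=n_1$ gives $A_2^{(n_1+n_2)/n_1}\preceq A_1^{-1}$ in the same way.

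Taking logarithms in~\eqref{eq:LH} yields $n_1\log A_1+n_2\log A_2\preceq0$. The result follows from
\begin{equation}\label{eq:log}
\log(1-z)\ge-z-z^2,\quad\forall z\in[-1/2,1/2].
\end{equation}
\end{proof}

For the block order, the argument in (b) is the usual proof of the operator norm form of the Golden--Thompson inequality. Note also that reversible orders are rare. Each is a concatenation of two palindromes, so at most $n2^{n/2+1}$ of the $2^n$ words in two letters are reversible.

\subsection{The smooth case}

Theorem~\ref{th:rev} protects SA2GD on quadratics. When the gradients conflict, however, consecutive steps on one objective are taken at different points. For a general function the Hessians there may differ slightly, and by Theorem~\ref{th:main} an arbitrarily small difference is enough. We measure these effects by two further constants.

\begin{assumption}\label{ass:M}
\textbf{(Lipschitz Hessians and bounded gradients along the cycle)} Each $\nabla^2f^i$ is $M$-Lipschitz on $\R^d$. In the iteration started at the fixed point under consideration, all the gradients used have norm at most $G$.
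\end{assumption}

\begin{theorem}\label{th:smooth}
(\textbf{Attracting dominated saddles in the smooth case}) Let $w$ not be strictly alternating, and let $0<\alpha\le1/(2L)$, $0<\gamma<L$, and $M,G>0$. In some dimension there are coercive $C^\infty$ objectives for which the origin is both an attracting fixed point of Algorithm~\ref{alg} and a $\gamma$-dominated saddle, and for which Assumptions~\ref{ass:L} and~\ref{ass:M} hold.
\end{theorem}

\begin{proof}
In Part~I, we label each step by the position at which it will be taken and show that the labeled order is not reversible. In Part~II, we place the Hessians of Theorem~\ref{th:main} at those positions.

\vspace{2ex}
\noindent{\bf Part I: Labeling the steps.}
Indices of $w$ are taken modulo $n$. Since $w$ is not strictly alternating, there are an index $j_0$ and a letter $i_0$ that differs from both $w_{j_0}$ and $w_{j_0+1}$. Set $k_i=n_{i_0}$ for $i\ne i_0$ and $k_{i_0}=n_{i_0}-n$. Then
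\begin{equation}\label{eq:k}
|k_i|\le n,\qquad\sum_in_ik_i=0,\qquad k_{w_{j_0}}+k_{w_{j_0+1}}\ne0.
\end{equation}
Define integers $p_1=0$ and $p_{j+1}=p_j+k_{w_j}$, so that $p_{n+1}=0$. Let $\hat w$ be the word with letters $\hat w_j=(w_j,p_j)$.

If $\hat w$ were reversible, then somewhere in the cycle the letter $\hat w_{j_0+1}$ would be followed by the letter $\hat w_{j_0}$. This would give $p_{j_0}=p_{j_0+1}+k_{w_{j_0+1}}$, contradicting~\eqref{eq:k}. We can thus apply Theorem~\ref{th:main} to $\hat w$, with some $\gamma'\in(\gamma,L)$ and a small $\eta>0$. We obtain $H_0$ and a matrix $H_{i,p}$ for each letter $(i,p)$ of $\hat w$.

\vspace{2ex}
\noindent{\bf Part II: Construction of the objectives.}
Write $x=(s,z)$, where $s\in\R$ and $z$ has the dimension of $H_0$, and let $\sigma=\alpha G/n$. Let $f^0$ be a sum of smooth functions of one coordinate each, equal to $\frac12z^\top H_0z$ on the cube $\|x\|_\infty\le\sigma n^2+1$. Outside the corresponding interval, we let the second derivative of each summand increase to $L_0$ at a rate of at most $M/2$, and then remain equal to $L_0$. Thus $f^0$ grows quadratically at infinity, $\|\nabla^2f^0\|\le L_0$, and $\nabla^2f^0$ is $(M/2)$-Lipschitz.

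Fix a smooth function $\chi$ that is supported in $(-1/2,1/2)$ and equals one near zero. Define
\begin{equation*}
f^i(s,z)=f^0(s,z)-\frac{Gk_i}{n}s+\frac12\chi(\|z\|^2)\sum_p\chi\Big(\frac s\sigma-p\Big)\Big[\eta(s-\sigma p)^2+z^\top(H_{i,p}-H_0)z\Big],
\end{equation*}
where $p$ ranges over the values for which $(i,p)$ is a letter of $\hat w$. The last term has compact support. Its second and third derivatives have operator norm at most $C\eta$, with $C$ independent of $\eta$ and of the dimension. Since $L_0<L$ does not depend on $\eta$, for small $\eta$ each $f^i$ is coercive, satisfies $\|\nabla^2f^i\|\le L$, and has an $M$-Lipschitz Hessian.

For every integer $p$ with $|p|\le n^2$, we have $\nabla f^i(\sigma p,0)=(-Gk_i/n,0)$, whose norm is at most $G$. Hence the iteration started at the origin visits the points $(\sigma p_j,0)$ and returns to the origin. The Hessian used at step $j$ is $\diag(\eta,H_{w_j,p_j})$, and so
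\begin{equation*}
\Psi'(0)=\diag\Big((1-\alpha\eta)^n,\;(I-\alpha H_{w_n,p_n})\cdots(I-\alpha H_{w_1,p_1})\Big)
\end{equation*}
has spectral radius below one. By~\eqref{eq:k}, $\nabla S(0)=0$. Finally, let $e=(0,e_0)$, where $e_0$ is a unit eigenvector for $\lambda_{\min}(H_0)$. For all $i$ we have $\nabla f^i(0)^\top e=0$ and $e^\top\nabla^2f^i(0)e\le-\gamma'+\eta\le-\gamma$, provided that $\eta$ is small.
\end{proof}

Strict alternation is a true exception. In fact, it remains so if the two objectives are given different step sizes.

\begin{theorem}\label{th:strict}
(\textbf{Second-order guarantee for strict alternation}) Let $w$ be strictly alternating, and let the steps on $f^i$ have size $\alpha_i\in(0,\alpha]$. Set $S=(\alpha_1f^1+\alpha_2f^2)/(\alpha_1+\alpha_2)$. Under Assumptions~\ref{ass:L} and~\ref{ass:M}, a stable fixed point $x$ satisfies
\begin{equation*}
\|\nabla S(x)\|\le\alpha LG\quad\text{and}\quad\lambda_{\min}(\nabla^2S(x))\ge-\alpha(L^2+MG).
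\end{equation*}
\end{theorem}

\begin{proof}
By symmetry, let $w=(12)^k$. The functions $\varphi_i=\frac12\|\cdot\|^2-\alpha_if^i$ are strongly convex, and a step on $f^i$ is the map $\nabla\varphi_i$. A pair of steps sends any point $z$ to the unique minimizer $z^+$ of $\varphi_2^*(\cdot)-\nabla\varphi_1(z)^\top(\cdot)$, where $\varphi_2^*$ is the convex conjugate. This is one iteration of the difference-of-convex algorithm~\cite{DCA}. If $z^+\ne z$, then
\begin{equation*}
\varphi_2^*(z^+)-\varphi_2^*(z)\;<\;\nabla\varphi_1(z)^\top(z^+-z)\;\le\;\varphi_1(z^+)-\varphi_1(z),
\end{equation*}
so $\varphi_2^*-\varphi_1$ strictly decreases. Therefore $x$, which is fixed by $k$ pairs of steps, is fixed by one pair.

Let $y=x-\alpha_1\nabla f^1(x)$, so that $\|y-x\|\le\alpha G$. The identity $\alpha_1\nabla f^1(x)+\alpha_2\nabla f^2(y)=0$ gives the first bound. Set $P=I-\alpha_1\nabla^2f^1(x)$ and $Q=I-\alpha_2\nabla^2f^2(y)$. Then $\Psi'(x)=(QP)^k$, and stability implies $Q\preceq P^{-1}$, hence $\log P+\log Q\preceq0$. By~\eqref{eq:log},
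\begin{equation*}
\alpha_1\nabla^2f^1(x)+\alpha_2\nabla^2f^2(y)\;\succeq\;-(\alpha_1^2+\alpha_2^2)L^2I.
\end{equation*}
The second bound follows since $\|\nabla^2f^2(y)-\nabla^2f^2(x)\|\le\alpha MG$.
\end{proof}

A weight for two objectives can be encoded either in the numbers of steps or in the lengths of two single steps. By Theorems~\ref{th:smooth} and~\ref{th:strict}, the second encoding has a dimension-free second-order guarantee for every weight. The first can have one only when the weights are equal.

\subsection{The case of a given dimension}

When $d$ is fixed, every order has a guarantee that improves as $\alpha$ decreases. Part~(a) below is Kahan's argument~\cite{Kahan75} applied to $\Psi'$. Part~(b) shows that its logarithm is attained by an alternating algorithm.

\begin{theorem}\label{th:dim}
(\textbf{Sharp dependence on the dimension}) Let $h=n\alpha$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{ass:L} and~\ref{ass:M}, for any order, a stable fixed point $x$ satisfies
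\begin{equation*}
\lambda_{\min}(\nabla^2S(x))\;\ge\;-\min\big\{L,\;h\big[(1+2\lceil\log_2d\rceil)L^2+MG\big]\big\}.
\end{equation*}
\item[(b)] There are absolute constants $c,d_0>0$ with the following property. Let $w=1^m2^m3^m$ with $m\ge1$, and let $hL\le1$ and $d\ge d_0$. Then there are quadratic forms on $\R^d$ satisfying Assumption~\ref{ass:L} for which the origin is attracting and
\begin{equation*}
\lambda_{\min}(\nabla^2S)\;\le\;-c\,L\min\{1,\;hL\log d\}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Part~I proves (a). Parts~II and~III prove (b) by an explicit factorization.

\vspace{2ex}
\noindent{\bf Part I: Using a Schur decomposition.}
The bound $-L$ is trivial, so we may assume $hL\le1$. Let $H$ be the average of the $n$ Hessians $\nabla^2f^{w_j}(y_j)$ along the cycle. Then $\|H-\nabla^2S(x)\|\le hMG$. Expanding the product gives $\Psi'(x)=I-h(H-E)$, where $h\|E\|\le e^{hL}-1-hL\le h^2L^2$. By stability, the eigenvalues of $H-E$ have nonnegative real parts.

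Choose a unitary basis in which $H-E$ is upper triangular. In this basis $H$ is Hermitian, its diagonal entries are at least $-\|E\|$, and its strictly lower triangular part is that of $E$. By Proposition~\ref{prop:mult}(b), $\lambda_{\min}(H)\ge-(1+2\lceil\log_2d\rceil)\|E\|$, which proves (a).

\vspace{2ex}
\noindent{\bf Part II: A product of three symmetric matrices.}
Let $N=\lfloor d/2\rfloor$ and $\delta=c_0hL$, where $c_0$ is a small absolute constant. The constants in $\mathcal O(\cdot)$ below are absolute and independent of $c_0$. We take $d_0$ large enough that $\mu_N\ge2$ in Proposition~\ref{prop:kahan}, and we set
\begin{equation*}
\theta=\min\Big\{\delta^2,\frac{\delta}{4\mu_N}\Big\},\qquad P=(1-\theta)I+\theta X_N.
\end{equation*}
Then $\|P-I\|\le\theta\mu_N\le\delta/4$. Define
\begin{equation*}
\Gamma=\begin{pmatrix}P&\theta J_N\\\theta J_N&P\end{pmatrix},\quad
\Sigma=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad
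Y=e^{\delta\Sigma/2}\,\Gamma\,e^{\delta\Sigma/2}=\begin{pmatrix}e^\delta P&\theta J_N\\\theta J_N&e^{-\delta}P\end{pmatrix}.
\end{equation*}
The matrix $\Gamma$ is similar to $\diag(P+\theta J_N,P-\theta J_N)$. Both blocks are triangular with diagonal $1-\theta$, so $\rho(\Gamma)=1-\theta<1$. Moreover, $Y^\top=\Sigma Y\Sigma$.

For small $\delta$, the eigenvalues of $e^\delta P$ lie in $[1+\delta/2,1+3\delta/2]$, and those of $e^{-\delta}P$ are at most $1-\delta/2$. On the circle with center $1+\delta$ and radius $\delta$, the resolvent of the symmetric matrix $\diag(e^\delta P,e^{-\delta}P)$ therefore has norm at most $2/\delta$. Since $Y$ differs from this matrix by $\mathcal O(\delta^2)$, the two resolvents differ by $\mathcal O(1)$ on the circle. Integrating, we find that the spectral projector of $Y$ for the interior of the circle is
\begin{equation*}
\Pi=\diag(I,0)+\mathcal O(\delta).
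\end{equation*}
It is real, commutes with $Y$, and satisfies $\Pi^\top=\Sigma\Pi\Sigma$. Consequently $Q=\Sigma(2\Pi-I)$ and $QY$ are symmetric. The matrices
\begin{equation*}
C_1=QY,\qquad C_2=Q^{-1},\qquad C_3=e^{-\delta\Sigma}
\end{equation*}
are thus symmetric and equal to $I+\mathcal O(\delta)$, hence positive definite. Their product $C_3C_2C_1=e^{-\delta\Sigma/2}\,\Gamma\,e^{\delta\Sigma/2}$ is similar to $\Gamma$.

\vspace{2ex}
\noindent{\bf Part III: Curvature of the weighted sum.}
Let $f^i$ be the quadratic form with Hessian $H_i=(I-C_i^{1/m})/\alpha$. Then $\Psi'=C_3C_2C_1$, and the origin is attracting. Uniformly in $m$, we have $(h/3)H_i=I-C_i+\mathcal O(\delta^2)$. In particular, $\|H_i\|=\mathcal O(\delta/h)\le L$ for small $c_0$. Summing over $i$ gives
\begin{equation*}
h\nabla^2S\;=\;I-C_3C_2C_1+\mathcal O(\delta^2)\;=\;\diag(I-P,I-P)+\mathcal O(\delta^2).
\end{equation*}
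Therefore, if $c_0$ is small and $d_0$ is large,
\begin{equation*}
h\,\lambda_{\min}(\nabla^2S)\;\le\;-\theta(\mu_N-1)+\mathcal O(\delta^2)\;\le\;-\frac14\min\Big\{\delta^2\mu_N,\frac\delta4\Big\}.
\end{equation*}
Since $\mu_N\ge\log N-1$, this proves (b) for even $d$. For odd $d$, we add a coordinate in which all three objectives have curvature $L$.
\end{proof}

For quadratics one can take $M=0$, and the two bounds agree up to an absolute constant. The case $m=1$ is the ordinary incremental gradient method with three components. To exclude negative curvature equal to a small fixed fraction of $L$ on all quadratic problems, its step size must be $\mathcal O(1/(L\log d))$, and a step size of this order suffices.

\section{Conclusions}

The order of the steps does not affect the known first-order rates of alternating algorithms, but it determines their second-order behavior at a constant step size. A dimension-free guarantee holds for quadratic objectives exactly when the order is reversible. For general smooth objectives it holds exactly when two objectives alternate strictly. In all other cases a dominated saddle of almost maximal negative curvature can be attracting.

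These statements concern limits of the iteration. In our examples $\Psi'$ is far from normal, and iterates started along the direction of negative curvature first move away from the saddle. We have not estimated this transient or the size of the basin in Theorem~\ref{th:smooth}, and we expect the basin to be very small when $n\alpha L$ is small. The examples do not cover decaying step sizes or orders redrawn at every iteration. The smallest dimension needed by a given order, including the block order for two smooth objectives, is also left open outside the case of Theorem~\ref{th:dim}(b).

\appendix
\section{Propositions on triangular matrices and entrywise products}

The following facts are classical, and we include their short proofs. The first is a form of the example in~\cite{Kahan73}.

\begin{proposition}\label{prop:kahan}
Let $Z_N$ be the $N\times N$ matrix whose $(j,k)$ entry is $1/(j-k)$ for $j>k$ and zero otherwise. Let $X_N$ and $J_N$ be its symmetric and skew-symmetric parts, and let $\mu_N=\lambda_{\max}(X_N)$. Then
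\begin{equation*}
\|J_N\|\le\pi/2,\qquad X_N\succeq-(\log2)I,\qquad\mu_N\ge\log N-1.
\end{equation*}
\end{proposition}

\begin{proof}
The square-integrable function $\phi(s)=-\log(1-e^{\iu s})$ has Fourier series $\sum_{l\ge1}e^{\iu ls}/l$. Hence, for $z\in\C^N$,
\begin{equation*}
z^*Z_Nz=\frac1{2\pi}\int_0^{2\pi}\phi(s)\Big|\sum_kz_ke^{\iu ks}\Big|^2ds.
\end{equation*}
The first two bounds follow from $|\operatorname{Im}\phi|\le\pi/2$ and $\operatorname{Re}\phi\ge-\log2$. The Rayleigh quotient of $X_N$ at the vector of ones is $\sum_{l=1}^{N}(N-l)/(Nl)\ge\log N-1$.
\end{proof}

\begin{proposition}\label{prop:mult}
Let $X$ be a complex $N\times N$ matrix.
\begin{enumerate}
\item[(a)] Let $\phi$ be a smooth complex function on a neighborhood of $[-a,a]$. There is a constant $C$, depending only on $\phi$ and $a$, such that the matrix with entries $\phi(r_j-r_k)X_{jk}$ has norm at most $C\|X\|$ whenever $r_1,\ldots,r_N$ are real and $\max_{j,k}|r_j-r_k|\le a$.
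\item[(b)] The strictly lower triangular part of $X$ has norm at most $\lceil\log_2N\rceil\,\|X\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) After multiplying by a smooth cutoff equal to one on $[-a,a]$, we can write $\phi(\tau)=\int\hat\phi(s)e^{\iu s\tau}ds$ with $\hat\phi$ integrable. With $R=\diag(r_1,\ldots,r_N)$, the matrix in question is $\int\hat\phi(s)e^{\iu sR}Xe^{-\iu sR}ds$. We can thus take $C=\int|\hat\phi(s)|\,ds$.

(b) Split the indices into two consecutive groups of size at most $\lceil N/2\rceil$. The lower left block has norm at most $\|X\|$. What remains is block diagonal, and its blocks are the strictly lower triangular parts of two principal submatrices of $X$. The bound follows by induction.
\end{proof}

\end{document}
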